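\documentclass[10pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\osc}{osc}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calC}{\mathcal C}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Nearly-Linear Time Coresets by Sorting and Peeling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
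\maketitle

\begin{abstract}
Draganov, Saulpic and Schwiegelshohn showed that strong coresets for Euclidean $k$-median and $k$-means can be built in time nearly linear in the input size, for every $k$. Their proof runs a quadtree version of $k$-means++, after a preprocessing step that reduces the spread $\Delta$ of the input in $O(nd\log\log\Delta)$ time.

We give an elementary proof that needs neither component. We lay down coarser and coarser random grids, remove the fullest cells of each, and sample uniformly from the removed cells. This yields coresets of size $\tilde O(k\eps^{-3})$ for $k$-median and $\tilde O(k\eps^{-4})$ for $k$-means in $\tilde O(nd)$ time, with no dependence on $\Delta$. We also recover their spread-reduction theorem, in a stronger form, by sorting the points once along a random line.
\end{abstract}

\section{Introduction}

A standard way to cluster $n$ points in $\R^d$ when $n$ is very large is to replace them by a \emph{coreset}, a small weighted set on which every choice of $k$ centers has nearly its true cost. The classical constructions begin by comparing every point with $k$ centers. For large $k$, this takes far longer than reading the data.

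Draganov, Saulpic and Schwiegelshohn~\cite{DSS24} removed this bottleneck in two steps. First, they obtain a coreset in $\tilde O(nd\log\Delta)$ time, where the \emph{spread} $\Delta$ is the diameter of the input divided by its smallest non-zero distance (their Corollary~3.2). This step combines \textsc{Fast-kmeans++}~\cite{CLNSS20}, dimension reduction for clustering~\cite{MMR19}, and an extension of known sampling theorems to polylogarithmic approximations. Second, they reduce the spread to $\poly(n,d,\log\Delta)$ (their Theorem~4.6). This step estimates the optimum in a quadtree metric by a binary search over the levels, transfers the estimate from $k$-median to $k$-means, cuts the input into boxes with another random grid, and pushes the boxes together one coordinate at a time.

\paragraph{Our contributions}
Most of this machinery can be avoided. Sampling does not need a solution with $k$ centers. It only needs a partition into $k\polylog n$ parts whose diameters are small on average, and such a partition can be found by counting points in grid cells. The count involves only logarithmically many scales, whatever the spread is, and one sort locates them. We prove the following.
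\begin{itemize}
\item Coresets of size $\tilde O(k\eps^{-z-2})$ can be computed in $\tilde O(nd)$ time, where $z=1$ for $k$-median and $z=2$ for $k$-means (Theorem~\ref{thm:coreset}). This is the smaller of the two sizes in~\cite[Fact~3.1]{DSS24}, and the $\log\log\Delta$ factor in the time is gone. Two short lemmas, \ref{lem:line} and~\ref{lem:peel}, replace both \textsc{Fast-kmeans++} and the spread reduction. The sampling step, which~\cite{DSS24} imports, is proved in Section~\ref{sec:proofs}.
\item The spread can be reduced to $\poly(n,d)$ in $O(nd)$ time plus one sort of $n$ numbers (Theorem~\ref{thm:spread}). This implies Theorem~4.6 of~\cite{DSS24}, including its running time. The proof consists of Lemma~\ref{lem:line} and Section~\ref{sec:spread}, and can be read on its own.
\end{itemize}

\section{Preliminaries and Related Work}

\subsection{On Coresets and Sampling}

The input $P$ is a list of $n$ points in $\R^d$, and $z\in\{1,2\}$. A \emph{solution} is a non-empty set $\calC\subset\R^d$ of at most $k$ centers. Its cost on a set $\Omega$ with weights $w$ is $\cost(\Omega,\calC)=\sum_{p\in\Omega}w_p\dist(p,\calC)^z$. The points of $P$ have weight $1$, and $\opt=\min_\calC\cost(P,\calC)$.

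\begin{definition}
For $0<\eps\le1/2$, a weighted set $\Omega$ is an \emph{$\eps$-coreset} of $P$ if every solution $\calC$ satisfies $|\cost(\Omega,\calC)-\cost(P,\calC)|\le\eps\cost(P,\calC)$.
\end{definition}

We assume that $P$ has more than $k$ distinct points. Otherwise these points, weighted by multiplicity, form an exact coreset, and relabelling them $e_1,2e_1,3e_1,\dots$ reduces the spread. As in~\cite{DSS24}, arithmetic and rounding of real numbers take unit time. The notation $\tilde O$ hides $\polylog(nd)$ in running times, but only $\polylog(k/\eps)$ in coreset sizes.

Sampling uniformly from parts of bounded diameter goes back to Chen~\cite{Chen09}. We divide the samples among the parts by the rule that Prabhu, Schwiegelshohn, Shyam and Waingarten~\cite{PSSW26} apply to rings. The bound $\tilde O(k\eps^{-z-2})$, and the idea of proving it by chaining, are due to Cohen-Addad, Larsen, Saulpic and Schwiegelshohn~\cite{CLSS22}. We use their result as a black box only at the very end, to remove a $\polylog n$ factor from the size of a coreset that is already built. Any polynomial running time is enough for this. Similar two-stage compressions appear in~\cite{BJKW21,CWWZ25}.

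\begin{fact}[{\cite[Theorem~4]{CLSS22}}, via the group sampling algorithm of~\cite{CSS21}]\label{fact:slow}
There is a constant $c\ge1$ such that, given $m$ weighted points in $\R^d$, one can compute with probability $0.9$ an $\eps$-coreset of size $\tilde O(k\eps^{-z-2})$. The time is $O(d(m/\eps)^c)$, up to a factor polylogarithmic in the ratio of the largest weight to the smallest.
\end{fact}

\subsection{Other Fast Clustering Strategies}

Greedy coverage at geometrically increasing radii is a known route to bicriteria solutions in differentially private clustering~\cite{JNN21,NCX21,CJN22}, and Lemma~\ref{lem:peel} adapts that idea. We combine it with a count of the cells of a random grid that meet a ball, which Filtser et al.~\cite{FJL25} use for $k$-center. Since cells are disjoint, the coverage problem is then solved exactly by taking the fullest ones.

Later work obtains constant-factor approximations in almost-linear time~\cite{DS24,JJLL25}, and coresets with fast updates in a stream~\cite{CWWZ25}. These stronger goals call for locality-sensitive hashing, local search or estimates of sensitivities, none of which we need.

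\subsection{Random Projections and the Spread}

We use the Johnson--Lindenstrauss lemma only in its basic form.

\begin{fact}[\cite{JL84}]\label{fact:jl}
In $O(nd\log n)$ time one can compute a random map $p\mapsto\tilde p$ from $P$ to $\R^t$, with $t=O(\log n)$, such that with probability $0.99$ all $p,q\in P$ satisfy $\|p-q\|\le\|\tilde p-\tilde q\|\le2\|p-q\|$.
\end{fact}

Projection onto a single line was used for $k$-means by Charikar et al.~\cite{CHHVW23}. The closest precedent for Lemma~\ref{lem:line} is~\cite[Lemma~2.2]{FJL25}, which estimates the $k$-center cost by solving $k$-center on a random line. We simply read off the $k$-th largest gap.

Reducing the spread by shortening long distances and discretizing short ones is folklore for general metrics~\cite[Proposition~22]{CGKLL19}. Czumaj et al.~\cite{CJJLW26} give a Euclidean reduction for massively parallel computation that also relies on sorting, in their case of up to $nd$ numbers. In Section~\ref{sec:spread}, the one sorted list that estimates the optimum also says where to cut the input.

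\section{Fast Coresets by Peeling}

\paragraph{Technical Preview.}
The points within distance $r$ of an optimal solution lie in $k$ balls. In a random grid of side $2dr$, these balls meet fewer than $3k$ cells in expectation. We do not know which cells they are, but the fullest cells contain at least as many points. So after the fullest cells are removed, the remaining points are no more numerous than those at distance more than $r$ from the optimal centers. We double $r$ and repeat, and the total cost is a geometric sum.

\paragraph{Formal Results.}
We first find the right scales. Put $K=dn^3$, and draw $u$ uniformly from $[-1/\sqrt d,1/\sqrt d]^d$, so that $\|u\|\le1$. Call $u$ \emph{good} if
\[
\|p-q\|\le K\,|\ip{u}{p-q}|\qquad\text{for all }p,q\in P.
\]
Sort $P$ by $\ip up$, and call the differences between consecutive values \emph{gaps}. Let $\gamma$ be the $k$-th largest gap, which is almost surely positive. Cut the list at its $k-1$ largest gaps, and let $U$ be the sum over $p\in P$ of the distance from $p$ to the first point of its piece.

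\begin{lemma}\label{lem:line}
We always have $\gamma/2\le\opt^{1/z}\le U$. With probability at least $1-1/n$ the vector $u$ is good, and then $U\le n^2K\gamma$.
\end{lemma}
\begin{proof}
The $k$ largest gaps separate $k+1$ points at pairwise distance at least $\gamma$. Two of them share a center in an optimal solution, so $\opt^{1/z}\ge\gamma/2$. The first points of the $k$ pieces form a solution of cost at most $U^z$.

For $p\ne q$, some coordinate of $v=p-q$ has absolute value at least $\|v\|/\sqrt d$. Given the other coordinates of $u$, the number $\ip uv$ is uniform on an interval of length at least $2\|v\|/d$. Hence $|\ip uv|<\|v\|/K$ with probability at most $d/K=n^{-3}$, and we take a union bound over the pairs. Finally, all gaps inside a piece are at most $\gamma$. If $u$ is good, each of the $n$ terms of $U$ is therefore at most $Kn\gamma$.
\end{proof}

A \emph{partition of cost $D$} is a partition of $P$ into non-empty parts $B$, each with a positive number $\rho_B\ge\diam(B)$, such that $\sum_B|B|\rho_B^z=D$.

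\begin{algorithm}[ht]
\caption{Peel$(P,k)$}\label{alg:peel}
\begin{algorithmic}[1]
\State Compute $\gamma$ as above. Set $L=\lceil\log_2(n^3K)\rceil+1$ and $M=300kL$.
\For{$j=0,\dots,L-1$}
\State Set $r_j=2^j\gamma/n$ and draw a uniformly shifted grid of side $2dr_j$.
\State Select the $M$ cells with the most remaining points, or all occupied cells if there are fewer.
\State Remove the remaining points of each selected cell as one part $B$, with $\rho_B=2d^{3/2}r_j$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:peel}
Algorithm~\ref{alg:peel} takes $O(nd\log^2(nd))$ time and produces $O(k\log^2(nd))$ parts. With probability at least $0.99-1/n$, they form a partition of cost at most $3(4d^{3/2})^z\opt$.
\end{lemma}
\begin{proof}
Each of the $L=O(\log(nd))$ rounds sorts the points by cell in $O(nd\log n)$ time and produces at most $M$ parts. The number $\rho_B$ is the diameter of a cell.

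Condition on a good $u$ and fix an optimal solution $\calC^*$. Along each coordinate, a ball of radius $r_j$ is cut by the grid of round $j$ with probability $1/d$, independently and at most once. It therefore meets at most $(1+1/d)^d<3$ cells in expectation. By Markov's inequality and a union bound, with probability $0.99$ the balls of radius $r_j$ around $\calC^*$ meet at most $M$ cells in every round $j$. Assume this happens.

Let $n_j$ be the number of $p\in P$ with $\dist(p,\calC^*)>r_j$. Selecting the cells that meet the balls would leave at most $n_j$ points after round $j$. Selecting the fullest cells leaves no more. By Lemma~\ref{lem:line} we have $r_{L-1}\ge\opt^{1/z}$, so $n_{L-1}=0$ and every point is removed. At most $n$ points are removed in round $0$, and at most $n_j$ in round $j+1$. Moreover,
\[
nr_0^z\le\gamma^z\le2^z\opt
\qquad\text{and}\qquad
\sum_jn_jr_j^z=\sum_{p\in P}\ \sum_{j:\,r_j<\dist(p,\calC^*)}r_j^z\le2\,\opt.
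\]
The cost is thus at most $(2d^{3/2})^z\bigl(nr_0^z+\sum_jn_j(2r_j)^z\bigr)\le3(4d^{3/2})^z\opt$.
\end{proof}

It remains to sample. Our parts are not the nearest-center clusters of a solution, as the usual sampling theorems assume, so we prove the version that we need.

\begin{lemma}[Proof in Section~\ref{sec:proofs}]\label{lem:sample}
Take a partition of cost $D$, and let $N=\lceil k\eps^{-z-2}\log(n/\eps)\rceil$. From each part $B$ draw $s_B=\lceil N|B|\rho_B^z/D\rceil$ independent uniform points, each with weight $|B|/s_B$. With probability $0.99$, the resulting set $\Omega$ satisfies
\[
|\cost(\Omega,\calC)-\cost(P,\calC)|=O(\eps)\cdot(\cost(P,\calC)+D)\qquad\text{for all solutions }\calC.
\]
\end{lemma}

\begin{theorem}\label{thm:coreset}
For $k$-median and $k$-means, there is an algorithm that runs in $\tilde O(nd)$ time, regardless of $k$, $\eps$ and the spread, and returns with probability at least $2/3$ an $\eps$-coreset of size $\tilde O(k\eps^{-z-2})$.
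\end{theorem}
\begin{proof}
Assume $n\ge100$, since otherwise we may return $P$. Apply Fact~\ref{fact:jl} and run Algorithm~\ref{alg:peel} on the image of $P$ in $\R^t$. Moving each optimal center to its nearest input point at most doubles each point's distance to the solution, so the image has optimal cost at most $4^z\opt$. The map shrinks no distance, so each $\rho_B$ also bounds the diameter of $B$ in $\R^d$. By Lemma~\ref{lem:peel}, we obtain a partition of $P$ with $O(k\log^2n)$ parts and cost at most $\alpha\opt$, where $\alpha=3(16t^{3/2})^z=O(\log^3n)$.

Apply Lemma~\ref{lem:sample} with a small constant multiple of $\eps/\alpha$ in place of $\eps$. If $N\ge n$, keep all of $P$ instead. Since $\opt\le\cost(P,\calC)$ for every $\calC$, the result is an $(\eps/3)$-coreset of size
\[
m\le N+O(k\log^2n)\le k\eps^{-z-2}\polylog(n/\eps).
\]
The time so far is $O(nd\log n+n\log^3n)$, and all weights lie in $[1/n,n]$.

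Let $c$ be the constant of Fact~\ref{fact:slow}. If $n\le(k/\eps)^{5c}$, then $\log n=O(\log(k/\eps))$ and we are done. Otherwise $d(m/\eps)^c=\tilde O(nd)$, so we can apply Fact~\ref{fact:slow} to our coreset with precision $\eps/3$. The result is an $\eps$-coreset of $P$ of the required size. The failure probabilities add up to at most $0.14$.
\end{proof}

\section{Reducing the Spread with One Sort}\label{sec:spread}

Theorem~\ref{thm:coreset} did not need a spread reduction. Such a reduction is useful for other algorithms, however, and it also follows quickly from Lemma~\ref{lem:line}.

\paragraph{Overview of the Approach.}
In a cheap solution, no center serves points on both sides of a very large gap. We cut the sorted list at these gaps, place the resulting blocks at equal intervals along the first axis, and round.

\subsection{Moving the Blocks}

Keep $u$, $\gamma$ and $U$ from Lemma~\ref{lem:line}, and set $R=dn^2U$. Cut the sorted list into \emph{blocks} at every gap larger than $4R$. Let $b_j$ be the first point of block $j$, and let $I_j$ be the interval spanned by the values $\ip up$ in that block. Let $H$ be the largest distance from a point to the first point of its block, and set $S=2H+5R$. Define regions $Z_j$ and a map $\psi$ by
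\[
Z_j=\bigl\{x:\ \|x-b_j\|\le H+2R,\ \ \dist(\ip ux,I_j)\le2R\bigr\},
\qquad
\psi(x)=x-b_j+jSe_1\quad\text{for }x\in Z_j.
\]

\begin{lemma}\label{lem:move}
The map $\psi$ is well defined and injective. Let $\calC'$ be a solution with $\dist(\psi(p),\calC')\le2R$ for all $p\in P$. Then its preimage $\calC=\psi^{-1}(\calC')$ can be computed in $O(kd)$ time, and $\cost(P,\calC)=\cost(\psi(P),\calC')$.
\end{lemma}
\begin{proof}
The regions are disjoint because the intervals $I_j$ are more than $4R$ apart. Their images are disjoint because $\psi(Z_j)$ lies within distance $H+2R<S/2$ of $jSe_1$.

For $p$ in block $j$, the region $Z_j$ contains the ball of radius $2R$ around $p$, and $\psi$ translates it onto the ball of radius $2R$ around $\psi(p)$. So the centers of $\calC$ in the first ball are exactly the translates of the centers of $\calC'$ in the second. There is at least one such center, and hence $\dist(p,\calC)=\dist(\psi(p),\calC')$.

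To invert a center $x$, let $j$ be the integer nearest to $x_1/S$. Keep $x+b_j-jSe_1$ if block $j$ exists and this point lies in $Z_j$, and discard it otherwise.
\end{proof}

\subsection{From Blocks to Polynomial Spread}

Set $\delta=\gamma/(6dn^4)$, and note that $\delta\le R$. Obtain $P'$ from $\psi(P)$ by rounding every coordinate down to a multiple of $\delta/d$, keeping multiplicities. No point moves by more than $\delta$.

\begin{theorem}\label{thm:spread}
In $O(nd+n\log n)$ time one can compute a list $P'$ of $n$ points in $\R^d$ such that:
\begin{enumerate}
\item with probability at least $1-1/n$, the spread of $P'$ is $O(n^{16}d^5)$;
\item every solution $\calC'$ with $\cost(P',\calC')\le(dn^2)^z\opt$ can be turned in $O(kd)$ time into a solution $\calC$ with $|\cost(P,\calC)-\cost(P',\calC')|\le\opt/n$.
\end{enumerate}
If, as in~\cite{DSS24}, the non-zero distances of $P$ lie in a known range $[1,\Delta]$ with $\Delta\ge4$, the same can be done in $O(nd+n\log\log\Delta)$ time.
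\end{theorem}
\begin{proof}
Linear-time selection finds $\gamma$, so the construction takes $O(nd)$ time apart from the sort.

If $u$ is good, then $H\le4nKR$ and $R\le dn^4K\gamma$. The diameter of $P'$ is then at most $nS=O(d^3n^{12}\gamma)$. Its non-zero distances are at least $\delta/d=\gamma/(6d^2n^4)$, which proves the first claim.

For the second, write $\omega=\opt^{1/z}$ and $a'=\cost(P',\calC')^{1/z}$. Every point of $P'$ is within $a'\le dn^2\omega\le R$ of $\calC'$, so every point of $\psi(P)$ is within $2R$ of it. Take $\calC$ from Lemma~\ref{lem:move} and put $a=\cost(P,\calC)^{1/z}=\cost(\psi(P),\calC')^{1/z}$. The triangle inequality and $\gamma\le2\omega$ give
\[
|a-a'|\le n\delta\le\frac{\omega}{3dn^3},
\qquad\text{hence}\qquad
|a^z-a'^z|=|a-a'|\,(a+a')^{z-1}\le\frac{\omega}{3dn^3}\,(3dn^2\omega)^{z-1}\le\frac{\opt}{n}.
\]

For the last statement, return $P'=P$ if $\Delta\le K$. Otherwise sort by the integer keys $\lfloor K(\ip up-\min_{q\in P}\ip uq)\rfloor$, which lie in $[0,\Delta^2]$. Sorting $n$ integers in this range takes $O(n\log\log\Delta)$ time~\cite{KR84}. If $u$ is good, distinct points have distinct keys, so the order is correct. If the order turns out to be wrong, then $u$ is not good, and we may again return $P'=P$.
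\end{proof}

\section{Conclusion}

We derived nearly-linear time coresets from one sort, a logarithmic number of random grids, and uniform sampling. The same sort reduces the spread to $\poly(n,d)$. Neither argument uses a tree metric, and both treat $k$-median and $k$-means together. We have not optimized the logarithmic factors, and we make no claim about how peeling compares in practice with the methods tested in~\cite{DSS24}.

\section{Proofs for the Sampling Step}\label{sec:proofs}

\subsection{Discretizing the Centers}

We view $\R^d$ as $\R^d\times\{0\}\subset\R^{d+1}$. The next lemma takes the place of the terminal embeddings in~\cite{CLSS22}. Growing a subspace greedily and storing the distance to it in an extra coordinate follows Sohler and Woodruff~\cite{SW18}; a similar greedy projection is used in~\cite{BLST23}.

\begin{lemma}\label{lem:net}
For $0<\eta\le1\le\Lambda$ there is a set $X\subset\R^{d+1}$ with $\log|X|=O(\eta^{-2}\log(n\Lambda/\eta))$ and the following property. For every $x\in\R^d$ with $\dist(x,P)\le\Lambda$, some $x'\in X$ satisfies
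\[
\bigl|\,\|p-x'\|-\|p-x\|\,\bigr|\le\eta\,(\|p-x\|+1)\qquad\text{for all }p\in P.
\]
\end{lemma}
\begin{proof}
Let $y\in P$ be nearest to $x$, and let $r=\|x-y\|$. For an affine subspace $F$, let $x_F$ be the projection of $x$ onto $F$ and put $v=x-x_F$. Start with $F=\{y\}$. While some $p\in P$ has $|\ip v{p-y}|>\frac\eta4r\|p-y\|$, replace $F$ by the affine hull of $F$ and $p$. The new subspace contains the line through $x_F$ in direction $p-y$, so $\|v\|^2$ drops by more than $\eta^2r^2/16$. It starts at $r^2$, so there are at most $16/\eta^2$ steps.

At the end, put $x^*=(x_F,\|v\|)\in F\times\R$. For $p\in P$ we have $r\le\|p-x\|$ and $\|p-y\|\le2\|p-x\|$. Since $v$ is orthogonal to $x_F-y$,
\[
\bigl|\,\|p-x^*\|^2-\|p-x\|^2\bigr|=2\,|\ip v{p-y}|\le\eta\,\|p-x\|^2.
\]
Thus $\|p-x^*\|$ and $\|p-x\|$ differ by at most $\eta\|p-x\|$. Also $\|x^*-y\|=r\le\Lambda$.

There are $n^{O(1/\eta^2)}$ possible pairs $(y,F)$. For each, add to $X$ an $\eta$-net of the ball of radius $\Lambda$ around $y$ in $F\times\R$. By the volume bound, such a net needs $(3\Lambda/\eta)^{O(1/\eta^2)}$ points. Take $x'\in X$ within $\eta$ of $x^*$.
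\end{proof}

\subsection{Proof of Lemma~\ref{lem:sample}}

\begin{proof}
Rescale so that $D=n$. For $f:P\to\R$, write
\[
\err(f)=\sum_{p\in\Omega}w_pf(p)-\sum_{p\in P}f(p),\qquad
\osc_Bf=\max_Bf-\min_Bf,\qquad
V(f)=\sum_B\frac{|B|(\osc_Bf)^2}{\rho_B^z}.
\]
The samples from $B$ have total weight $|B|$, so we always have
\begin{equation}\label{eq:det}
|\err(f)|\le\sum_B|B|\osc_Bf.
\end{equation}
Moreover, $\err(f)$ is a sum of independent terms of mean zero, whose squared ranges add up to $\sum_B|B|^2(\osc_Bf)^2/s_B\le DV(f)/N$. Hoeffding's inequality gives
\begin{equation}\label{eq:hoeff}
\Pr\Bigl[\,|\err(f)|>\sqrt{\lambda DV(f)/N}\,\Bigr]\le2e^{-2\lambda}.
\end{equation}

\emph{The random event.}
Let $J=\lceil\log_2(1/\eps)\rceil$. For $1\le j\le J$, let $X_j$ be the set from Lemma~\ref{lem:net} with $\eta=2^{-j}$ and $\Lambda=n/\eps$. Let $\Phi_j$ consist of the functions $\dist(\cdot,A)^z-\dist(\cdot,A')^z$, where $A\subseteq X_j$ and $A'\subseteq X_{j-1}$ are non-empty sets of size at most $k$. For $j=1$ the second term is omitted. Put
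\[
\lambda_j=\ln|\Phi_j|+j+3=O(k4^j\log(n/\eps)).
\]
By~\eqref{eq:hoeff} and a union bound, with probability $0.99$ we have $|\err(\phi)|\le\sqrt{\lambda_jDV(\phi)/N}$ for all $j$ and all $\phi\in\Phi_j$. Assume this from now on.

Fix a solution $\calC$, and define
\[
f=\dist(\cdot,\calC)^z,\qquad h_B=\min_{p\in B}\dist(p,\calC)+\rho_B+1,\qquad T=\sum_B|B|h_B^z.
\]
Then $\dist(p,\calC)+1\le h_B$ for $p\in B$, and $D\le T\le3(\cost(P,\calC)+2D)$. It suffices to show that $|\err(f)|=O(\eps T)$. We will use that every $1$-Lipschitz function $g$ with $0\le g\le2h_B$ on $B$ satisfies
\begin{equation}\label{eq:osc}
\osc_B(g^z)\le4\rho_Bh_B^{z-1}.
\end{equation}

\emph{Far solutions.}
Suppose some $p\in P$ has $\dist(p,\calC)>n/\eps$. Then $T\ge D/\eps^z$. By~\eqref{eq:det}, \eqref{eq:osc} and H\"older's inequality, $|\err(f)|\le4D^{1/z}T^{1-1/z}\le4\eps T$.

\emph{Near solutions.}
Otherwise, discard the centers that serve no point. The others are within $n/\eps$ of $P$. Replace each by its approximation in $X_j$ to get a set $\calC_j$. On each part $B$,
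\[
|\dist(\cdot,\calC_j)-\dist(\cdot,\calC)|\le2^{-j}(\dist(\cdot,\calC)+1)\le2^{-j}h_B.
\]
Let $f_j=\dist(\cdot,\calC_j)^z$ and $f_0=0$. For $0\le j\le J$ we then have $|f_j-f|\le3\cdot2^{-j}h_B^z$ on $B$, and~\eqref{eq:osc} bounds $\osc_Bf_j$. Hence $\phi_j=f_j-f_{j-1}$, which belongs to $\Phi_j$, satisfies
\[
\osc_B\phi_j\le8\rho_Bh_B^{z-1}\qquad\text{and}\qquad\osc_B\phi_j\le18\cdot2^{-j}h_B^z.
\]
Multiply the two bounds if $z=1$, and square the first if $z=2$. In both cases $V(\phi_j)=O(2^{(z-2)j}T)$. Since $D\le T$, the choice of $N$ gives
\[
|\err(\phi_j)|=O\Bigl(T\sqrt{k2^{zj}\log(n/\eps)/N}\Bigr)=O\bigl(\eps T\,(2^j\eps)^{z/2}\bigr).
\]
As $2^J\eps\le2$, these bounds add up to $O(\eps T)$. Finally, $f=\sum_{j=1}^J\phi_j+(f-f_J)$, and~\eqref{eq:det} gives $|\err(f-f_J)|\le6\eps T$.
\end{proof}

\end{document}
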